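# Robust Constrained Markov Decision Models with History-Dependent Policies: Undecidability under a Single Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted constrained Markov decision processes whose transition probabilities are unknown but constant over time, and we optimize over all randomized history-dependent policies. We prove that with rectangular uncertainty and a single constraint, it is undecidable whether the optimal value is at most zero. The result holds for one fixed transition graph, a uniform initial distribution and any rational discount factor, with only the costs as input. It holds for every compact uncertainty set, however small, that creates no new transitions and has nonempty interior subject to this restriction. Examples are support-preserving intervals, ellipsoids and Kullback–Leibler balls. For rational polyhedral and second-order cone sets, the optimal value can still be approximated under Slater's condition. Without that condition, and with two constraints, the optimal values are exactly the limits of computable nondecreasing rational sequences, so they can be noncomputable. Finally, with seven states, six constraints and one uncertain scalar, it is undecidable whether the restriction to stationary policies loses optimality.

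## 1 Introduction

In a constrained Markov decision process (CMDP), a decision-maker minimizes one expected discounted cost while keeping several others within given budgets. When the transition probabilities are known, stationary policies are optimal and the problem is a finite linear program [1]. When they are estimated from data, it is natural to require that the budgets hold for every transition kernel in an uncertainty set. In the absence of constraints, such robust problems are well understood if the set is rectangular, that is, a product over state-action pairs or over states. For compact convex rectangular sets, stationary policies are again optimal and dynamic programming applies [2, 3, 4].

Varagapriya [5] combined constraints with $s$-rectangular sets described by polyhedral and second-order cone constraints, generalizing the rank-1 model of Varagapriya, Singh and Lisser [6]. In this model the kernel is fixed over time and the policy may depend on the history. Both papers then restrict the problem to stationary policies and derive exact finite programs with bilinear constraints. An example in [6] shows that the restriction can lose optimality. Two questions remain. Does the unrestricted problem have an exact finite reformulation? Can one at least recognize the instances in which the restriction is harmless?

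Several related results are known. Kitamura et al. [7] proved that feasibility over stationary policies is NP-hard for finite $(s,a)$-rectangular sets when the number of constraints is part of the input. Ganguly and Ghosh [8] studied budget-augmented policies, and showed that a fixed kernel and a kernel chosen adaptively lead to different worst cases. For an adaptive opponent, Chen et al. characterized when a prescribed expected payoff can be achieved exactly in a stopping game [9], and proved that games with several objectives are undecidable for deterministic strategies [10].

The closest work is by Suilen and Pérez [11], who classified *unconstrained* robust MDPs with a fixed unknown kernel in a polytope. The threshold problem is solvable in polynomial time for $(s,a)$-rectangular sets, decidable for $s$-rectangular sets, and undecidable for non-rectangular sets. Their reduction, like ours, uses the unknown kernel to impose infinitely many conditions on a policy. It necessarily couples the uncertainty across states.

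We show that a single constraint makes such coupling unnecessary, and we answer both questions in the negative. Our contributions are as follows.

- **One constraint.** Comparing the optimal value with zero is undecidable on one fixed transition graph, even under Slater's condition (Theorem 1). The uncertainty set can be any compact set with nonempty interior among the deviations that create no new transitions.
- **Optimal values.** For rational polyhedral and second-order cone sets, the optimal value is computable under Slater's condition. With one constraint it is also computable without this condition if the set is $(s,a)$-rectangular and all its kernels have the same support (Theorem 2). With two constraints, the optimal values are exactly the left-computably enumerable (left-c.e.) reals (Theorem 3).
- **Loss from stationarity.** For six constraints and one uncertain scalar acting at one state, it is undecidable whether the stationary optimum equals the true optimum (Theorem 4).

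For example, let each transition probability deviate from its observed value by a relative error of at most $\delta$, for any rational $\delta\in(0,1)$. This set is $(s,a)$-rectangular, and we obtain the following classification.

| Constraints | Feasibility | Comparing the value with a rational | Optimal value |
|---|---|---|---|
| $0$ | trivial | polynomial time [11] | rational [11] |
| $1$ | polynomial time [11] | **undecidable** | **computable** |
| $\ge 2$ | **undecidable** | **undecidable** | **any left-c.e. real** |

Section 2 fixes the notation. Section 3 formulates the robust problem and proves the main theorem. Section 4 describes the optimal values, Section 5 treats rank-1 uncertainty, and Section 6 concludes. The encoding of Turing machines and the computability arguments are in the appendices.

## 2 Constrained Markov decision processes

A CMDP has a finite state set $S$, finite action sets $A(s)$, an initial distribution $\gamma$, a discount factor $\alpha\in(0,1)$ and a kernel $p(s'\mid s,a)$. It also has running costs $c,d^1,\dots,d^K$ and budgets $\xi_1,\dots,\xi_K$. Its *transition graph* consists of $S$, the sets $A(s)$ and the supports of the rows $p(\cdot\mid s,a)$.

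A policy $f\in F_{HD}$ assigns a distribution on $A(s_t)$ to each history $(s_0,a_0,\dots,s_t)$. It is Markov if this distribution depends only on $(t,s_t)$, and stationary if it depends only on $s_t$. For a scalar or vector running cost $g$, the expected discounted cost is

$$
(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathbb E^{f}_{\gamma}\big[g(\mathbb X_t,\mathbb A_t)\big]. \tag{1}
$$

We use two elementary facts.

First, $F_{HD}$ is a countable product of simplices and is therefore compact. The sum of the first $T$ terms of (1) is a polynomial in the kernel and in finitely many entries of $f$. It differs from (1) by at most $\alpha^T\|g\|_\infty$. Hence (1) is jointly continuous in the policy and the kernel.

Second, choosing between two policies by an initial coin toss is equivalent to one policy in $F_{HD}$, simultaneously for all kernels. Indeed, the transition probabilities cancel in the conditional law of the toss given the history.

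A real number is *computable* if an algorithm approximates it to any requested accuracy. It is *left-c.e.* if it is the limit of a computable nondecreasing sequence of rationals. Some left-c.e. reals, such as Chaitin's halting probability, are not computable [12]. A decision problem is *co-r.e.* if an algorithm halts exactly on its negative instances. We also use Tarski's theorem that first-order sentences over the ordered field of real numbers are decidable [13].

## 3 Robust CMDP problem

Following [5], we write $p=\bar p+u$, where $\bar p$ is the observed kernel. The deviation $u$ is constant over time and is not revealed to the decision-maker. It belongs to a nonempty compact set $\mathfrak U$ such that $\bar p+u$ is a kernel for all $u\in\mathfrak U$. We denote (1) by $J_g(f,u)$, and by $J_g(s;f,u)$ when the process starts at $s$. The robust CMDP problem is

$$
z^*=\min_{f\in F_{HD}}\ \max_{u\in\mathfrak U}J_c(f,u)
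\quad\text{s.t.}\quad
\max_{u\in\mathfrak U}J_{d^k}(f,u)\le\xi_k,\quad k=1,\dots,K. \tag{2}
$$

By compactness, the minimum is attained whenever (2) is feasible. Otherwise we set $z^*=+\infty$. *Slater's condition* holds if some policy satisfies all the constraints strictly.

Our first assumption is the model of [5] with rational data.

**Assumption 1.** All data are rational, and $\mathfrak U$ is described by linear and second-order cone constraints, each involving the deviations at one state only.

For the second assumption, let $\mathfrak U_0$ be the set of all $u$ such that $\bar p+u$ is a kernel and $u(s'\mid s,a)=0$ whenever $\bar p(s'\mid s,a)=0$.

**Assumption 2.** The set $\mathfrak U$ is contained in $\mathfrak U_0$ and has nonempty interior in the affine hull of $\mathfrak U_0$.

Kullback–Leibler balls $\mathrm{KL}(p\,\|\,\bar p)\le\delta$ satisfy Assumption 2 for all positive radii. So do relative intervals and the intersections of $\mathfrak U_0$ with norm balls around zero.

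The proof of the main theorem has three steps. We express a computation as an infinite sequence of linear equations. We turn these equations into the requirement that a vector cost vanish identically in $u$. We then replace the vector cost by a scalar one, using only independent uncertain rows.

A *matching system* of dimension $N$ consists of a finite set $I$, a nonempty subset $I_0$, and vectors $x(a),x'(a)\in\mathbb Q^N$ for $a\in I$. For $v\in\mathbb R^I$, put $x(v)=\sum_a v(a)x(a)$ and define $x'(v)$ in the same way. We write $|v|$ for the sum of the entries of a vector. A *run* is a sequence $\pi_0,\pi_1,\dots$ of distributions on $I$ such that

$$
\pi_0(I_0)=1,\qquad x(\pi_{n+1})=x'(\pi_n)\quad(n\ge0). \tag{3}
$$

A *rest point* is a distribution $\bar\pi$ with $x(\bar\pi)=x'(\bar\pi)$. If one exists, a rational one can be found by linear programming.

**Lemma 1.** *Fix a universal Turing machine.*

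*(a) From an input word, one can compute a matching system of dimension $5$ that has a run if and only if the machine does not halt. It satisfies*

$$
x(a)=0\ \ (a\in I_0),\qquad x_1(a)=1\ \ (a\notin I_0),\qquad x'_1(a)=1\ \ (a\in I). \tag{4}
$$

*(b) Suppose that a program lists finitely or infinitely many integers $n_k\ge0$, with $\Omega=\sum_k2^{-n_k}\le1$. From the program, one can compute a matching system of dimension $7$ and a function $\omega:I_0\to\{0,1\}$ such that the minimum of $\sum_a\pi_0(a)\omega(a)$ over all runs is $\Omega$.*

*In both parts the system has a rest point. The sets $I,I_0$ and the function $\omega$ do not depend on the input.*

The proof is in Appendix A.

Fix a matching system and a rational $\alpha$, and put $\varepsilon=\alpha^2/2$. We first construct a part of the model, which we call the *core*. Let $\mathcal L=\{0,1\}\times I$ be a set of *labels*. A vector $V\in\mathbb R^{\mathcal L}$ has two blocks $V^0,V^1\in\mathbb R^I$. Define the linear forms

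$$
\varphi_0=0,\qquad
\varphi_l(v,v')=x_l(v')-\varepsilon x'_l(v)\ \ (1\le l\le N),\qquad
\varphi_{N+1}(v,v')=|v'|-\varepsilon|v|,
$$

and

$$
\psi_{il}(V)=|V|+\eta\,\varphi_l(V^i,V^{1-i}),\qquad i\in\{0,1\},\quad 0\le l\le N+1 .
$$

Here $\eta>0$ is a rational number so small that every coefficient $\psi_{il}(j)$, $j\in\mathcal L$, is positive.

Some actions of the core are *exits*, which leave it permanently. An exit $e$ has a label $j(e)$ and a rational weight $\sigma_e$. Its *vector* in $\mathbb R^{\mathcal L}$ has the entry $\sigma_e$ at $j(e)$ and zeros elsewhere. The core has the following states, where $i\in\{0,1\}$.

- The hub $h_*$ has an action *go*, which leads to $r_0$. It has an exit of weight $-\alpha^2$ for each label in $(\{0\}\times I_0)\cup(\{1\}\times I)$.
- The hub $h_i$ has an action *go*, which leads to $r_i$. It has two exits, of weights $2$ and $-2$, for each label in $\{1-i\}\times I$.
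- The state $r_i$ has one action. It leads to $h_{1-i}$ with probability $p_i$ and to the leaf $(i,l)$ with probability $q_{il}$, for $0\le l\le N+1$.
- The leaf $(i,l)$ has, for each label $j$, an exit with label $j$ and weight $1/\psi_{il}(j)$.

The free parameters of the core are the $p_i$ and the $q_{il}$ with $l\ge1$. Let $\Phi(s;f,u)\in\mathbb R^{\mathcal L}$ be the expectation, starting from $s$, of $\alpha^T$ times the vector of the exit taken. Here $T$ is the exit time, and trajectories that never exit contribute zero.

We say that a policy started at $h_*$ *represents* a run $\pi$ if, for each $a\in I_0$, its first action is the exit labeled $(0,a)$ with probability $\pi_0(a)/(2+\alpha^2)$.

**Lemma 2.**

*(a) If $\Phi(h_*;f,\cdot)$ vanishes on a nonempty open set of parameters, then $f$ represents a run.*

*(b) Every run is represented by a policy for which $\Phi(h_*;f,\cdot)$ vanishes identically.*

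*(c) Suppose that there is a rest point. Then from each core state, some policy makes $\Phi$ a constant rational vector, which can be computed. From $h_*$, this policy takes an exit with label in $\{1\}\times I$.*

*Proof.* Until it exits or reaches a leaf, the process follows the single history $h_*,r_0,h_1,r_1,h_0,r_0,\dots$. In round $n\ge0$, put $i=n\bmod2$. The process is at a hub at time $2n$, at $r_i$ at time $2n+1$, and possibly at a leaf $(i,l)$ at time $2n+2$.

Let $\mu_{-1}=1$, and let $\mu_n$ be $\alpha^2\mu_{n-1}$ times the probability that $f$ chooses *go* in round $n$. Let $G_n$ be $\mu_{n-1}$ times the expected exit vector at the hub of round $n$, where *go* counts as zero. Let $V_{n,l}$ be $\mu_n$ times the expected exit vector at the leaf $(i,l)$ in round $n$. These quantities do not depend on $u$, and the weights at the leaves give

$$
V_{n,l}\ge0,\qquad \psi_{il}(V_{n,l})=\mu_n. \tag{5}
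$$

Put $w_n=p_0^{\lceil n/2\rceil}p_1^{\lfloor n/2\rfloor}$. Then $\Phi=\sum_n w_n\big(G_n+\sum_l q_{il}V_{n,l}\big)$. We substitute $q_{i0}=1-p_i-\sum_{l\ge1}q_{il}$ and use $w_np_i=w_{n+1}$. With $V_{-1,0}=0$, this yields

$$
\Phi(h_*;f,u)=\sum_{n\ge0}w_n\big(G_n+V_{n,0}-V_{n-1,0}\big)
+\sum_{n\ge0}\sum_{l\ge1}w_nq_{il}\big(V_{n,l}-V_{n,0}\big). \tag{6}
$$

The monomials in (6) are distinct and the coefficients are $O(\alpha^{2n})$. Thus (6) is a power series that converges absolutely when all its variables lie in $[-1,1]$.

(a) By the identity theorem, all coefficients of (6) vanish. Hence $V_{n,l}$ equals a vector $V_n$ independent of $l$, and $G_n=V_{n-1}-V_n$. Write $v_n=V_n^i$ and $v'_n=V_n^{1-i}$. By (5), we have $|V_n|=\mu_n$ and $\varphi_l(v_n,v'_n)=0$ for all $l$. For $n\ge1$, block $i$ of $G_n$ is zero, so $v_n=v'_{n-1}$. Therefore

$$
|v_{n+1}|=\varepsilon|v_n|,\qquad x(v_{n+1})=\varepsilon x'(v_n).
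$$

The equation $G_0=-V_0$ shows that $v_0$ is supported on $I_0$. Summing its entries gives $\alpha^2-\mu_0=\mu_0$. Thus $\mu_0=\varepsilon$ and $|v_0|=\varepsilon/(1+\varepsilon)>0$. It follows that $\pi_n=v_n/|v_n|$ is a run. The first action is the exit labeled $(0,a)$ with probability $v_0(a)/\alpha^2=\pi_0(a)/(2+\alpha^2)$.

(b) Given a run, put $v_n=\varepsilon^{n+1}\pi_n/(1+\varepsilon)$. Define $V_n$ by $V_n^i=v_n$ and $V_n^{1-i}=v_{n+1}$. Choose *go* with probability $1/2$ at every hub, so that $\mu_n=\varepsilon^{n+1}=|V_n|$.

By (3), $\psi_{il}(V_n)=\mu_n$ for all $l$. At the leaf $(i,l)$, we can therefore choose the exit labeled $j$ with probability $\psi_{il}(j)V_n(j)/\mu_n$. This gives $V_{n,l}=V_n$.

At $h_*$, choose the exit labeled $j$ with probability $V_0(j)/\alpha^2$. These probabilities sum to $1/2$ and give $G_0=-V_0$. For $n\ge1$, the vector $V_{n-1}-V_n$ is supported on block $1-i$, where it equals $v_{n-1}-v_{n+1}$. Its $\ell_1$ norm is at most $|v_{n-1}|+|v_n|=\mu_{n-1}$. Exits of weight $\pm2$ with total probability $1/2$ realize every such vector as $G_n$. All coefficients of (6) are then zero.

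(c) At a hub or a leaf, take a fixed exit. At $r_0$, use the construction in (b) for the constant sequence $\pi_n=\bar\pi$, with $\bar\pi$ rational, and omit the first hub. The term $G_0$ is then absent from (6), and the remaining terms are multiplied by $2/\alpha$. Hence $\Phi=2V_0/\alpha$. The state $r_1$ is symmetric. ∎

We now replace the vector $\Phi$ by a scalar cost. We add the following states, each of which has one action unless stated otherwise.

- Each exit $e$ leads to its own state $[e]$. From there the process moves to $e^+$ with probability $\beta_e$, and to $e^-$ otherwise. Both $e^+$ and $e^-$ lead to $t_{j(e)}$.
- For each label $j$, the state $t_j$ leads to $t^+$ with probability $y_j$, and to $t^-$ otherwise.
- The states $t^+$ and $t^-$ have two actions each. All four actions lead to an absorbing state $o$.

We describe a running cost $g$ through *payments*. A payment $w$ at $e^\pm$ means the running cost $w/((1-\alpha)\alpha^2)$. A payment $w$ at $t^\pm$ means the running cost $w/((1-\alpha)\alpha^4)$. All other costs so far are zero. A trajectory that exits at time $T$ thus has discounted cost $\alpha^T$ times the sum of its two payments. For a rational $\Lambda\ge\max_e|\sigma_e|$, the payments are as follows.

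| State | $e^+$ | $e^-$ | $t^+$ | $t^-$ |
|---|---|---|---|---|
| Payment | $\sigma_e$ | $2\sigma_e-\Lambda$ | $0$ or $2\Lambda$ | $-\Lambda$ or $\Lambda$ |

By randomizing, the policy can choose any expected payment in $[0,2\Lambda]$ at $t^+$ and in $[-\Lambda,\Lambda]$ at $t^-$.

**Lemma 3.**

*(a) If $J_g(h_*;f,\cdot)$ vanishes on a nonempty open set of parameters, then so does $\Phi(h_*;f,\cdot)$.*

*(b) There is a rule at $t^\pm$ such that, whatever the policy does in the core,*

$$
J_g(s;f,u)=\sum_{j\in\mathcal L}(2-y_j)\,\Phi_j(s;f,u)\quad\text{for every core state }s,
$$

*and $J_g([e];f,u)=(2-y_{j(e)})\sigma_e/\alpha$.*

*Proof.* (a) We may take the open set to be a box. Fix the core parameters in this box. Let $m_e$ be the sum of $\alpha^T\,\mathbb P(H)$ over the core histories $H$ that end with the exit $e$, where $T$ is the exit time. Then $\Phi_j=\sum_{j(e)=j}\sigma_em_e$.

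For signs $\kappa,\iota$, define $Q_e^{\kappa\iota}$ by the same sum, with each term multiplied by the expected total payment when $H$ is continued through $e^\kappa$ and $t^\iota$. These numbers do not depend on $\beta$ or $y$. The table gives

$$
Q_e^{++}\ge\sigma_em_e,\qquad Q_e^{--}\le2\sigma_em_e. \tag{7}
$$

Writing $j=j(e)$, we have

$$
J_g(h_*;f,u)=\sum_e\Big(\beta_e\big[y_jQ_e^{++}+(1-y_j)Q_e^{+-}\big]+(1-\beta_e)\big[y_jQ_e^{-+}+(1-y_j)Q_e^{--}\big]\Big).
$$

This polynomial in $(\beta,y)$ vanishes on an open set, so it is the zero polynomial. Differentiating in $\beta_e$ gives $Q_e^{-+}=Q_e^{++}$ and $Q_e^{+-}=Q_e^{--}$. Differentiating next in $y_j$ gives

$$
\sum_{j(e)=j}Q_e^{++}=\sum_{j(e)=j}Q_e^{--}=:Q_j .
$$

The constant term gives $\sum_jQ_j=0$. By (7),

$$
\Phi_j\le Q_j\le2\Phi_j .
$$

Hence $0\le\Phi_j\le Q_j$ for every $j$. Since the $Q_j$ sum to zero, every $\Phi_j$ is zero.

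(b) At $t^+$, pay $0$ after $e^+$ and, in expectation, $\Lambda-\sigma_e$ after $e^-$. At $t^-$, pay $\sigma_e$ in expectation after $e^+$, and $\Lambda$ after $e^-$. These amounts lie in the permitted intervals. The expected total payment is $\sigma_e$ through $t^+$ and $2\sigma_e$ through $t^-$. Its mean is $(2-y_{j(e)})\sigma_e$, which gives both formulas. ∎

Two further additions allow the initial distribution to be uniform. For each label $j$, we add a *spare* triple $[e_j],e_j^+,e_j^-$ with label $j$. It behaves as above, but no action leads to $[e_j]$. We also add a state $s_*$ with no incoming transitions. Its single action leads to $h_*$ with probability $\zeta$, and to $o$ otherwise. The spare weights and the cost $g(s_*)$ are chosen in the next proof.

The resulting transition graph depends only on $N$, $I$ and $I_0$. For any $\bar p$ with this graph, the parameters $\zeta,p_i,q_{il}\ (l\ge1),\beta_e,y_j$ are affine coordinates on $\mathfrak U_0$. Under Assumption 2, $\mathfrak U$ contains an open box in these coordinates.

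**Lemma 4.** *Suppose that the matching system has a rest point, $\gamma$ is uniform, and Assumption 2 holds. One can compute a rational cost $g$, independent of $\bar p$ and $\mathfrak U$, with the following properties.*

*(a) If $J_g(f,u)=0$ for all $u\in\mathfrak U$, then the continuation of $f$ after the transition $s_*\to h_*$ represents a run.*

*(b) Every run is represented in this way by a policy with $J_g(f,u)=0$ for all $u\in\mathfrak U_0$. When the initial state is $h_*$, this policy takes an exit with label in $\{1\}\times I$.*

*Proof.* A history-dependent policy can be specified separately for each initial state. From core states, use Lemma 2(c) and Lemma 3(b). From the states $[e]$, including the spare ones, use Lemma 3(b). From $e^\pm$, $t_j$, $t^\pm$ and $o$, choose the expected payment zero whenever $t^\pm$ is visited. The costs from this last group of states are rational constants.

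The costs from the core states and from the non-spare states $[e]$ add up to $\sum_j(2-y_j)B_j$. The numbers $B_j$ are rational and computable, and they do not depend on $\Lambda$ or on the spare weights. Give $e_j$ the weight $-\alpha B_j$, so that the costs from the states $[e_j]$ cancel this sum. Next, fix $\Lambda$ at least as large as the absolute value of every weight. Finally, choose $g(s_*)$ so that $(1-\alpha)g(s_*)$ cancels the sum of the constants from the last group.

Given a run, use Lemma 2(b) and Lemma 3(b) after the transition $s_*\to h_*$. This continuation has cost zero, which proves (b).

For (a), let $f$ be any policy and let $f'$ be its continuation after $s_*\to h_*$. Then

$$
|S|\,J_g(f,u)=(1-\alpha)g(s_*)+\alpha\zeta\,J_g(h_*;f',u)+\sum_{s\ne s_*}J_g(s;f,u).
$$

No transition enters $s_*$, so the displayed factor $\zeta$ is the only dependence on this parameter. If the left side vanishes on an open box, then $J_g(h_*;f',\cdot)$ vanishes there too. Lemma 3(a) and Lemma 2(a) now apply. ∎

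**Theorem 1.** *There is a finite transition graph with the following property. Fix any rational $\alpha\in(0,1)$, any kernel $\bar p$ with this graph, and any $\mathfrak U$ satisfying Assumption 2. Let $\gamma$ be uniform, $K=1$ and $\xi_1=0$. Then it is undecidable, given rational costs $c$ and $d^1$, whether $z^*\le0$. This remains true for instances that satisfy Slater's condition.*

*Proof.* Apply Lemma 4 to the systems of Lemma 1(a). The graph does not depend on the input word. Add a second action at $s_*$, called *safe*, which leads to $o$. Set $c=g$ and $d^1=-g$ at all the earlier state-action pairs, and put

$$
c(s_*,\text{safe})=M+1,\qquad d^1(s_*,\text{safe})=-M,
$$

where $M>|S|\,\|g\|_\infty/(1-\alpha)$ is rational. Any policy that chooses *safe* at $s_*$ satisfies the constraint strictly.

For all $f$ and $u$,

$$
J_c(f,u)+J_{d^1}(f,u)=\frac{1-\alpha}{|S|}\,f(\text{safe}\mid s_*)\ge0 .
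$$

The optimum is attained. Hence $z^*\le0$ if and only if some policy never chooses *safe* and has $J_g(f,u)=0$ for all $u\in\mathfrak U$. By Lemma 4, this holds if and only if the matching system has a run. By Lemma 1(a), that is equivalent to the machine not halting. ∎

**Corollary 1.** *In the setting of Theorem 1, feasibility with two constraints is undecidable. Moreover, no algorithm converts every one-constraint instance into a finite program with the same optimal value, if the program has real variables and a polynomial objective and constraints with algebraic coefficients. This excludes linear, second-order cone, semidefinite and bilinear reformulations of any size.*

*Proof.* For the first statement, use $c$ as a second constraint with budget zero. For the second, Tarski's theorem would decide whether the optimal value of the program is at most zero. ∎

**Remark 1.** In Lemma 3(b), the cost after a given exit still depends on $y_j$. This dependence cancels only across different histories, which share the same $y_j$ because the kernel is fixed. Thus the proof uses the time-invariant uncertainty of [5]. It does not apply to an opponent who chooses each row after observing the history.

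## 4 Optimal values

We first state what remains computable. The proof is in Appendix B.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Deciding whether $z^*\le z$, for rational $z$, is co-r.e. If (2) is feasible, then $z^*$ is left-c.e.*

*(b) An algorithm approximates $z^*$ to any accuracy on instances that satisfy Slater's condition.*

*(c) The same is true on feasible instances with $K=1$, provided that $\mathfrak U$ is $(s,a)$-rectangular and all its kernels have the same support.*

In particular, under Assumption 1 the problem in Theorem 1 is co-r.e.-complete. The next theorem shows that part (c) fails for two constraints, and that part (a) gives the only restriction on the optimal value.

**Theorem 3.** *There is a finite transition graph with the following property. Fix a rational $\alpha\in(0,1)$, and any $\bar p$ with this graph and any $\mathfrak U$ satisfying Assumptions 1 and 2. Let $\gamma$ be uniform, $K=2$ and $\xi_1=\xi_2=0$.*

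*(a) As the rational costs vary, the optimal values of the feasible instances are exactly the left-c.e. reals.*

*(b) Some feasible instance has no optimal policy whose action probabilities can be computed from the history.*

*(c) No algorithm approximates $z^*$ within $1/3$ on all feasible instances, even for a suitable fixed objective cost $c$.*

*Proof.* Apply Lemma 4 to the systems of Lemma 1(b), and set $d^1=g$ and $d^2=-g$. A policy is feasible exactly when $J_g(f,\cdot)$ vanishes on $\mathfrak U$. For a rational $M>0$, let $c$ equal $M\omega(a)$ at the exit of $h_*$ labeled $(0,a)$, and zero elsewhere.

By Lemma 4(a), every feasible policy represents a run $\pi$ after $s_*\to h_*$. Since $c\ge0$,

$$
J_c(f,u)\ \ge\ \frac{(1-\alpha)\alpha\zeta M}{|S|(2+\alpha^2)}\sum_{a\in I_0}\pi_0(a)\omega(a).
$$

Equality holds for the policies of Lemma 4(b). Therefore

$$
z^*=M\chi\,\Omega,\qquad \chi=\frac{(1-\alpha)\alpha}{|S|(2+\alpha^2)}\max_{u\in\mathfrak U}\zeta . \tag{8}
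$$

The constant $\chi$ is positive by Assumption 2. It is algebraic, and hence computable, by Assumption 1.

(a) Let $v$ be left-c.e. Choose rationals $v_0<v$ and $M>0$ such that $\Omega=(v-v_0)/(M\chi)\le1$. Then $\Omega$ is left-c.e., so it is the limit of a computable nondecreasing sequence of dyadic rationals starting at zero. Expanding the increments in binary gives a program as in Lemma 1(b). Adding $v_0$ to every entry of $c$ now gives $z^*=v$. The converse is Theorem 2(a).

(b) The worst-case cost of a computable policy is computable. To see this, truncate the horizon, approximate the finitely many action probabilities, and maximize the resulting polynomial over $\mathfrak U$. It remains to take a noncomputable $v$ in (a).

(c) Fix $M\ge1/\chi$. Use a program that lists the single integer $0$ if a given machine halts, and lists nothing otherwise. By (8), $z^*\ge1$ in the first case and $z^*=0$ in the second. ∎

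## 5 Rank-1 uncertainty

We now turn to the loss of optimality discussed in [5, 6]. In the following instances, only one state has uncertain transitions. The deviation matrix of every stationary policy therefore has rank at most one, and the uncertainty set is $s$-rectangular.

**Theorem 4.** *Fix rational numbers $\alpha\in(0,1)$ and $\delta\in(0,1/2)$. There is a computable family of instances of (2) satisfying Assumption 1, with the following properties.*

*(a) There are seven states, six constraints and a uniform initial distribution. The deviations are linear in one scalar $\theta\in[-\delta,\delta]$ and occur at one state only.*

*(b) The optimal value over stationary policies is $1$.*

*(c) The optimal value $z^*$ is $0$ or $1$, and it is attained by a Markov policy. It is undecidable which case holds.*

*Proof.* Take a matching system from Lemma 1(a). Choose a rational simplex in $\mathbb R^5$ that contains every $x'(a)$ and whose vertices satisfy $b_0+\dots+b_5=0$. Write $x'(a)=\sum_k\lambda_k(a)b_k$ in barycentric coordinates.

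The states are $s^\circ$ and six absorbing states $o_0,\dots,o_5$. The actions at $s^\circ$ are the elements of $I$ and an action *stop*. Put $p=1/2+\theta$. Under $a\in I$, the process stays at $s^\circ$ with probability $p$ and moves to $o_k$ with probability $(1-p)\lambda_k(a)$. Under *stop*, it moves to a uniformly chosen $o_k$.

Define a vector cost $g$ by

$$
g(o_k)=b_k,\qquad g(s^\circ,a)=\frac{x(a)-\alpha x'(a)}{1-\alpha},\qquad g(s^\circ,\text{stop})=0 .
$$

Let $d^k=g_k$ for $k\le5$, let $d^6=-\sum_{k\le5}g_k$, and set all budgets to zero. A policy is feasible exactly when $J_g$ vanishes for all $\theta$. The objective cost is $7/(1-\alpha)$ at $(s^\circ,\text{stop})$ and zero elsewhere.

Starting from $s^\circ$, the probability of choosing $a\in I$ at time $n$ has the form $p^n\nu_n(a)$. The vectors $\nu_n\ge0$ depend only on the policy and satisfy $|\nu_{n+1}|\le|\nu_n|\le1$. Since the $b_k$ sum to zero, *stop* and the absorbing initial states together contribute nothing to $J_g$. Hence

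$$
\begin{aligned}
7J_g&=\sum_{n\ge0}(\alpha p)^n\big[x(\nu_n)-\alpha x'(\nu_n)+\alpha(1-p)x'(\nu_n)\big]\\
&=x(\nu_0)+\sum_{n\ge0}(\alpha p)^{n+1}\big[x(\nu_{n+1})-x'(\nu_n)\big].
\end{aligned}
$$

Thus the policy is feasible if and only if $x(\nu_0)=0$ and $x(\nu_{n+1})=x'(\nu_n)$ for all $n$. By (4), these equations imply that $\nu_0$ is supported on $I_0$ and that

$$
\nu_{n+1}(I\setminus I_0)=|\nu_n|. \tag{9}
$$

In particular, $|\nu_n|$ is constant.

Stopping at once is feasible and has objective value $1$. Any feasible policy with $|\nu_0|>0$ gives the run $\nu_n/|\nu_0|$. Conversely, a run $\pi$ defines a feasible Markov policy, which plays $\pi_n$ at time $n$ and has objective value $0$. Lemma 1(a) now gives (c).

A feasible stationary policy uses only *stop* and actions in $I_0$. Equation (9) with $n=0$ then forces $\nu_0=0$, which proves (b). ∎

## 6 Conclusion

Rectangularity makes robust MDPs solvable, and occupation measures make CMDPs solvable. We have shown that the combined problem over history-dependent policies is undecidable with one constraint, for arbitrarily small uncertainty that is constant over time. An exact finite reformulation such as the one in [5] must therefore restrict the policies or the class of models. In general, one cannot even test whether the restriction to stationary policies changes the optimal value. Approximation remains possible under Slater's condition, but it can fail without that condition as soon as there are two constraints.

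Theorem 1 does not cover uncertainty sets that create new transitions, such as those in the numerical experiments of [5]. We also leave open whether Theorem 2(c) extends to all $s$-rectangular sets, and whether one constraint and one uncertain scalar together suffice for undecidability.

## Appendix A: Encoding computations by matching systems

We prove Lemma 1. Storing a tape in the digits of a real number is classical [14]. Lifting configurations to a parabola, so that convex combinations cannot imitate them, is an idea used by Monniaux for polyhedral invariants [15].

A queue machine repeatedly removes the first letter of its queue, changes its state, and appends a word of bounded length. It simulates a Turing machine by keeping the visited part of the tape and an end marker in the queue, and rotating the queue once per simulated step [16]. We pad every appended word to a common length $r\ge1$ with a new letter $0$. On reading $0$, the machine keeps its state and appends $0^r$. The padding only inserts idle steps.

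Let the states be $1,\dots,m$ and the letters $0,\dots,k-1$. A *transition* is a pair $\tau=(q,\ell)$ of a state and a letter. It has a next state $q'(\tau)$ and appends the letters $o_1(\tau),\dots,o_r(\tau)$. We make the halting state absorbing, so that the computation is always infinite. The initial state $q_1$ is not halting.

An input word $\ell_1\dots\ell_{n_0}$, with $n_0\ge1$, determines the transitions $\tau_n=(q_n,\ell_n)$ for $n\ge1$. Step $n$ writes the letters in positions $n_0+r(n-1)+1,\dots,n_0+rn$.

Put $B=k(m+1)$, $\lambda=1/(10B)$ and $\vartheta=\lambda^{n_0}$. For $\tau=(q,\ell)$, define

$$
R(\tau)=\ell+kq-\lambda kq'(\tau),\qquad W(\tau)=\sum_{i=1}^r\lambda^{i-1}o_i(\tau).
$$

The integers $\ell+kq$ are distinct, so $|R(\tau)-R(\tilde\tau)|\ge9/10$ for $\tau\ne\tilde\tau$. Also, $0\le W(\tau)\le B$. The numbers

$$
X_n=kq_n+\sum_{i\ge0}\lambda^i\ell_{n+i},\qquad
Y_n=\sum_{i\ge0}\lambda^i\ell_{n_0+r(n-1)+1+i}
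$$

encode what remains to be read and what remains to be written. They lie in $[0,B]$ and satisfy

$$
X_n=R(\tau_n)+\lambda X_{n+1},\qquad
Y_n=W(\tau_n)+\lambda^rY_{n+1},\qquad
X_1=b+\vartheta Y_1, \tag{10}
$$

where $b=kq_1+\sum_{i=1}^{n_0}\lambda^{i-1}\ell_i$.

Let $\mathcal B=[0,B]\times[0,B^2]$. For each transition $\tau$, let $\mathcal P_\tau$ be the polytope of pairs $(x,x')$ given by

$$
\begin{aligned}
x'&=(1,X,E,Y,H),\qquad (X,E),(Y,H)\in\mathcal B,\\
x&=\big(1,\ R+\lambda X,\ R^2+2\lambda RX+\lambda^2E,\ W+\lambda^rY,\ W^2+2\lambda^rWY+\lambda^{2r}H\big),
\end{aligned}
$$

where $R=R(\tau)$ and $W=W(\tau)$. The coordinates $E$ and $H$ stand for the squares of $X$ and $Y$. Let $\mathcal P_0$ consist of the pairs

$$
x=0,\qquad x'=\big(1,\ b+\vartheta Y,\ b^2+2b\vartheta Y+\vartheta^2H,\ Y,\ H\big),\qquad (Y,H)\in\mathcal B .
$$

Let $I$ index the disjoint union of the vertex sets of these polytopes, and let $I_0$ index the four vertices of $\mathcal P_0$. This defines a matching system that satisfies (4). Only the coordinates of the vertices of $\mathcal P_0$ depend on the input word.

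**Lemma 5.** *This system has a run. In every run and for every $n\ge1$, the distribution $\pi_n$ is supported on the vertices of $\mathcal P_{\tau_n}$.*

*Proof.* Put $\hat x^{(n)}=(1,X_n,X_n^2,Y_n,Y_n^2)$. By (10), we have $(0,\hat x^{(1)})\in\mathcal P_0$ and $(\hat x^{(n)},\hat x^{(n+1)})\in\mathcal P_{\tau_n}$. Writing these pairs as convex combinations of vertices gives a run.

Now take any run. The first coordinate of (3) shows that $\pi_n(I_0)=0$ for $n\ge1$. For such $n$, put $x^{(n)}=x(\pi_n)$, and let $\epsilon_n$ be the mass of $\pi_n$ outside the vertices of $\mathcal P_{\tau_n}$. Define two affine functions of a point $(1,X,E,Y,H)$:

$$
L_n=E-2X_nX+X_n^2,\qquad L'_n=H-2Y_nY+Y_n^2 .
$$

Let $(x,x')\in\mathcal P_\tau$, with $x'=(1,X,E,Y,H)$. Put $\Delta=R(\tau)-R(\tau_n)$ and $\Delta'=W(\tau)-W(\tau_n)$. Expanding and using (10), we obtain

$$
\begin{aligned}
L_n(x)-\lambda^2L_{n+1}(x')&=\Delta^2+2\lambda\Delta\,(X-X_{n+1}),\\
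L'_n(x)-\lambda^{2r}L'_{n+1}(x')&=\Delta'^2+2\lambda^r\Delta'\,(Y-Y_{n+1}).
\end{aligned}
$$

Both right sides vanish if $\tau=\tau_n$. Otherwise, the first is at least $|\Delta|(|\Delta|-1/5)\ge1/2$, and the second is at most $2B^2$. Averaging with respect to $\pi_n$ gives

$$
L_n(x^{(n)})-\lambda^2L_{n+1}(x^{(n+1)})\ge\frac{\epsilon_n}{2},\qquad
L'_n(x^{(n)})-\lambda^{2r}L'_{n+1}(x^{(n+1)})\le2B^2\epsilon_n .
$$

Multiply these inequalities by $\lambda^{2(n-1)}$ and $\lambda^{2r(n-1)}$, respectively, and sum over $n$. The sums telescope because all the function values are bounded. With $\Sigma=\sum_{n\ge1}\lambda^{2(n-1)}\epsilon_n$, we get

$$
L_1(x^{(1)})\ge\Sigma/2,\qquad L'_1(x^{(1)})\le2B^2\Sigma .
$$

On the other hand, $(0,x^{(1)})\in\mathcal P_0$ and $X_1=b+\vartheta Y_1$. These two facts give $L_1(x^{(1)})=\vartheta^2L'_1(x^{(1)})$. Since $\vartheta\le\lambda$,

$$
\Sigma/2\le2B^2\lambda^2\Sigma=\Sigma/50 .
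$$

Hence $\Sigma=0$, and every $\epsilon_n$ is zero. ∎

*Proof of Lemma 1.* (a) Use a queue machine that simulates the universal machine. Delete the polytopes $\mathcal P_\tau$ for which $\tau$ is in the halting state. A run of the reduced system is a run of the full system. By Lemma 5, the reduced system has a run exactly when no $\tau_n$ was deleted, that is, when the machine does not halt.

For the idle transition $\tau=(q_1,0)$, the polytope $\mathcal P_\tau$ contains the pair with $x=x'=(1,kq_1,k^2q_1^2,0,0)$. This gives a rest point.

(b) Use a fixed queue machine that interprets the program given as its input. Mark each of its transitions as *idle*, *reset*, *halve* or *add*. Whenever the program lists an integer $n$, the machine performs one *reset*, then $n$ transitions marked *halve*, and then one *add*. All other steps, including those that read the padding letter, are *idle*. We delete no polytopes.

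Append two coordinates $(Z,\rho)$ to $x$ and $(Z',\rho')$ to $x'$. Replace $\mathcal P_\tau$ by its product with the polytope of points $(Z,\rho,Z',\rho')\in[0,1]^4$ such that

$$
(Z',\rho')=(Z,\rho),\quad (Z,1),\quad (Z,\rho/2),\quad\text{or}\quad (Z-\rho,\rho),
$$

according as $\tau$ is *idle*, *reset*, *halve* or *add*. Replace $\mathcal P_0$ by its product with the segment $Z=\rho=0$, $\rho'=1$, $0\le Z'\le1$. Let $\omega$ be the coordinate $Z'$ of a vertex of this last product. The rest point from (a) extends to the new system.

Every run projects to a run of the original system, so Lemma 5 applies. The two new coordinates therefore follow the marked updates exactly. The coordinate $Z$ starts at $\sum_a\pi_0(a)\omega(a)$, decreases by the successive terms $2^{-n_k}$, and remains nonnegative. Its initial value is thus at least $\Omega$. The initial value $\Omega$ keeps all the new coordinates in $[0,1]$, and so it gives a run. ∎

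## Appendix B: Proof of Theorem 2

Let $M$ bound the absolute values of all the running costs. Let $J^T_g$ denote the sum of the first $T$ terms of (1). For rational $z$, consider the two sentences

$$
\mathcal S_T^\pm(z):\qquad
\exists f\ \forall u\in\mathfrak U:\quad
J_c^T(f,u)\le z\pm M\alpha^T,\quad
J_{d^k}^T(f,u)\le\xi_k\pm M\alpha^T\ \ (k\le K).
$$

Each involves finitely many real variables, so it is decidable by Tarski's theorem.

(a) If $z^*\le z$, an optimal policy satisfies $\mathcal S_T^+(z)$ for every $T$. Conversely, a witness of $\mathcal S_T^+(z)$ violates the infinite-horizon inequalities by at most $2M\alpha^T$. If there is a witness for every $T$, then a limit point of these witnesses is feasible and has objective value at most $z$.

Thus $z^*>z$ if and only if some $\mathcal S_T^+(z)$ fails. This proves the first claim. It also lets us enumerate the rationals below $z^*$, which proves the second.

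(b) The sentence $\mathcal S_T^-(z)$ implies $z^*\le z$. Conversely, let $z>z^*$. Mix an optimal policy with a strictly feasible one, giving the latter a small positive weight. The mixture is strictly feasible and has objective value below $z$. Hence $\mathcal S_T^-(z)$ holds for all large $T$. We can therefore enumerate upper bounds that converge to $z^*$. We stop when they are close enough to the lower bounds from (a).

(c) Write $d=d^1$. Let $v$ be the unique solution of the robust Bellman equation

$$
v(s)=\min_{a\in A(s)}Q(s,a),\qquad
Q(s,a)=(1-\alpha)d(s,a)+\alpha\max_{u\in\mathfrak U}\sum_{s'}(\bar p+u)(s'\mid s,a)\,v(s').
$$

Let $A^*(s)$ be the set of minimizers, and put $\xi_0=\gamma^{\top}v$. By Tarski's theorem, we can compute the sets $A^*(s)$ and compare $\xi_0$ with $\xi_1$.

By $(s,a)$-rectangularity, one deviation $u^*\in\mathfrak U$ attains all the maxima. Telescoping gives, for every policy,

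$$
J_d(f,u^*)=\xi_0+\sum_{t\ge0}\alpha^t\,\mathbb E^{f,u^*}_\gamma\big[Q(\mathbb X_t,\mathbb A_t)-v(\mathbb X_t)\big]\ \ge\ \xi_0. \tag{11}
$$

The same telescoping shows that a policy using only actions in $A^*$ has $J_d(f,u)\le\xi_0$ for every $u\in\mathfrak U$.

A feasible instance therefore has $\xi_1\ge\xi_0$. If $\xi_1>\xi_0$, Slater's condition holds and (b) applies. If $\xi_1=\xi_0$, then (11) shows that a feasible policy almost surely uses only actions in $A^*$ under $u^*$. All the kernels have the same support, so this holds under every $u\in\mathfrak U$. Hence $z^*$ is the value of the unconstrained problem with action sets $A^*(s)$, and (b) applies with $K=0$. ∎

## References

[1] E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall/CRC, 1999.

[2] G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research* 30, 2005.

[3] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* 53, 2005.

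[4] W. Wiesemann, D. Kuhn and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research* 38, 2013.

[5] V. Varagapriya. Transition uncertainties in constrained Markov decision models: a robust optimization approach. arXiv:2503.12238, 2025.

[6] V. Varagapriya, V. V. Singh and A. Lisser. Rank-1 transition uncertainties in constrained Markov decision processes. *European Journal of Operational Research*, 2024.

[7] T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu and C. Szepesvári. Revisiting subgradient dominance in robust MDPs: counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.

[8] S. Ganguly and A. Ghosh. Provably efficient sample complexity for robust CMDP. arXiv:2511.07486, 2025.

[9] T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, A. Trivedi and M. Ummels. Playing stochastic games precisely. *CONCUR*, 2012.

[10] T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis and C. Wiltsche. On stochastic games with multiple objectives. *MFCS*, 2013.

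[11] M. Suilen and G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

[12] R. G. Downey and D. R. Hirschfeldt. *Algorithmic Randomness and Complexity*. Springer, 2010.

[13] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[14] P. Koiran, M. Cosnard and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science* 132, 1994.

[15] D. Monniaux. On the decidability of the existence of polyhedral invariants in transition systems. *Acta Informatica* 56, 2019. See also: The existence of polyhedral invariants is undecidable for linear systems, arXiv:2609.31146, 2026.

[16] D. C. Kozen. *Automata and Computability*. Springer, 1997.
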